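# The Price of Adaptivity in Holistic Robust Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Holistic robust optimization composes a Kullback–Leibler ball with a Lévy–Prokhorov ball. One order protects against an adaptive adversary, who corrupts the sample. The other protects against an oblivious adversary, who corrupts the distribution before sampling. We determine how much more the first adversary can cost when both have the same budget.

We show that any $k$ distributions in a common adaptive ambiguity set of radius $r$ lie in a common oblivious set of radius $(k^2-3k+3)r$. Consequently, in every convex decision problem in dimension $d$, adaptivity divides the optimal error exponent by at most $d^2-d+1$. For scalar decisions it costs nothing. For cost prediction, we show that adaptivity multiplies the robustness premium by at most $e/(e-1)$. All these constants are sharp.

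## 1 Introduction

Consider the stochastic optimization problem
$$\min_{x\in\mathcal X}\ \mathbb E_P[\ell(x,\tilde\xi)],$$
where $\mathcal X$ and the scenario set $\Sigma$ are compact subsets of Euclidean spaces and $\ell$ is continuous. The distribution $P$ is known only to belong to a model $\mathcal M$, a weakly closed set of probability measures on $\Sigma$. From $T$ corrupted observations we seek a decision whose regret
$$\Delta(x,P)=\mathbb E_P[\ell(x,\tilde\xi)]-\min_{x'\in\mathcal X}\mathbb E_P[\ell(x',\tilde\xi)]$$
is below a tolerance $\varepsilon$.

**Example 1.1 (Newsvendor).** The decision is a stock level, so $\mathcal X$ is an interval. The model may be a parametric demand family, a moment class, or the set of all distributions.

**Example 1.2 (Portfolio selection).** The decision allocates wealth among $k$ assets, so $\mathcal X$ is a simplex of dimension $k-1$.

### 1.1 Two Adversaries

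We use the corruption model of Bennouna, Van Parys and Lucas (2022). Fix a compact noise set $\mathcal N\ni0$ and a misspecification level $\alpha\in[0,1]$. Let
$$\mathrm{LP}_{\mathcal N}(\mu,\nu)=\min_\gamma\ \gamma\{(\xi,\xi'):\xi-\xi'\notin\mathcal N\},$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.

An *adaptive* adversary sees $T$ independent samples from $P$. It perturbs each by noise in $\mathcal N$ and replaces at most $\alpha T$ of them, always staying in $\Sigma$. An *oblivious* adversary chooses a distribution $Q$ with $\mathrm{LP}_{\mathcal N}(Q,P)\le\alpha$, from which the data are then drawn independently. The associated ambiguity sets, with center $\mu$ and radius $r$, are
$$
\begin{aligned}
\mathcal U^r(\mu)&=\{P:\exists S,\ \mathrm{LP}_{\mathcal N}(\mu,S)\le\alpha,\ \mathrm{KL}(S\|P)\le r\}&&\text{(HR, adaptive)},\\
\mathcal U^r_o(\mu)&=\{P:\exists Q,\ \mathrm{KL}(\mu\|Q)\le r,\ \mathrm{LP}_{\mathcal N}(Q,P)\le\alpha\}&&\text{(HRo, oblivious)}.
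\end{aligned}
$$

Bennouna et al. prove that the first set yields the least conservative cost predictor against adaptive adversaries. Chan, Van Parys and Bennouna (2024) prove a corresponding minimality property of the second when $\mathcal N=\{0\}$. Yet neither set contains the other in general. The adaptive adversary can exploit a lucky sample, whereas the oblivious one may by chance corrupt more than $\alpha T$ points. This raises the question:

> *At equal corruption budgets, how much can be lost by exchanging the two balls?*

The power of adaptivity has mostly been studied through sample complexity, following Blanc, Lange, Malik and Tan (2022). Blanc and Valiant (2025) show that, on a finite domain and at constant error, $O(T^4\log^2|\Sigma|)$ adaptively corrupted samples can substitute for $T$ obliviously corrupted ones. Separations are known for additive contamination (Canonne et al., 2023; Lechner, Bie and Kamath, 2025).

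For two simple hypotheses, Vallinayagam, Pensia and Jog (2026) obtain a constant-factor comparison after rescaling $\alpha$ by $1\pm\delta$. They also show that such a rescaling can change the sample complexity polynomially. Error exponents for binary tests against adaptive adversaries appear in Tondi, Merhav and Barni (2019) and Managoli, Sahasranand and Prabhakaran (2025). We know of no sharp comparison at equal budgets.

### 1.2 Contributions

Our main result is an exchange theorem for the two ambiguity sets (Theorem 2.1). If the center may move, exchanging the balls for $k$ distributions multiplies the required radius by at most
$$\kappa_k:=k^2-3k+3.$$
This constant is optimal for every $k\ge2$. It does not depend on $\Sigma$, $\mathcal N$ or $\alpha$, and no slack in the budget is needed.

We deduce that $\kappa_k$ is the exact worst-case ratio between the oblivious and adaptive error exponents, for problems with $k$ decisions and for convex problems in dimension $k-1$ (Theorem 3.1). Adaptivity is therefore free in Example 1.1, while with three assets in Example 1.2 it can cost a factor arbitrarily close to three. Under a convexity assumption the guarantee holds at every sample size (Proposition 3.2).

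For cost prediction the center is fixed at the data, and no multiple of the radius suffices. We show instead that the adaptive set lies in the oblivious set dilated by $e/(e-1)$, which is again sharp (Theorem 4.1).

**Notations.** We write $Pf=\mathbb E_P[f]$ and $t^\pm=\max(\pm t,0)$. The empirical distribution of the observed data is $\hat P_T$. Distributions *share* an HR (or HRo) set of radius $r$ if they all belong to $\mathcal U^r(\mu)$ (or $\mathcal U_o^r(\mu)$) for some $\mu$.

## 2 Exchanging Sampling and Corruption

Distributions that share an ambiguity set of radius $r$ can all produce the same data at a probability cost of about $e^{-rT}$. To compare the adversaries, we therefore compare the families of distributions that share a set. Proofs for this section are in Appendix A.

**Theorem 2.1 (Exchange Theorem).** *Let $k\ge2$. If $P_1,\dots,P_k$ share an HR set of radius $r$, then they share an HRo set of radius $\kappa_kr$, with the same $\mathcal N$ and $\alpha$. No smaller constant has this property, even for $\mathcal N=\{0\}$ and $|\Sigma|=2k+1$.*

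The quadratic growth has a simple explanation. Suppose each $P_i$ puts mass $\alpha+\delta$ on a scenario that reveals $i$. The adaptive adversary waits for a sample in which this scenario has frequency $\alpha$, and overwrites it. The oblivious adversary must leave a residue $\delta$. It can hide the residue by planting mass $\delta$ on each of the other $k-1$ revealing scenarios. This diverts mass $(k-1)\delta$ from elsewhere, at a KL cost quadratic in that amount.

For $k=2$ the constant is one. Any pair that the adaptive adversary can confuse, the oblivious adversary can confuse at no greater cost.

**Remark 2.2 (Other corruption models).** The freedom to plant decoys is essential. Suppose the adversary may only overwrite points with an erasure symbol, and let $P_i=(1-p)\delta_o+p\delta_{a_i}$ for $i=1,2$, with $0<\alpha<p$. Against an oblivious adversary each observation reveals $i$ with probability at least $p-\alpha$, so the error exponent is at least $p-\alpha$. An adaptive adversary erases all evidence whenever $a_i$ occurs at most $\alpha T$ times, an event of exponent $O((p-\alpha)^2)$. The ratio is unbounded as $p\downarrow\alpha$.

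## 3 The Price of Adaptivity for Decisions

### 3.1 Error Exponents

In this section $\Delta$ may be any continuous function on $\mathcal X\times\mathcal M$, regret being the main example. Let
$$p_T=\inf_{\hat x}\ \sup_{P\in\mathcal M,\ \text{adversary}}\mathrm{Prob}\big(\Delta(\hat x,P)\ge\varepsilon\big),\qquad E=\liminf_{T\to\infty}-\frac1T\log p_T .$$
Here $\hat x$ ranges over all, possibly randomized, decision rules and the adversary is adaptive. Define $p_T^o$ and $E_o$ in the same way for oblivious adversaries. Proofs for this section are in Appendix B.

**Theorem 3.1 (Price of Adaptivity).** *Let $k\ge2$. Suppose that $|\mathcal X|=k$, or that $\mathcal X\subset\mathbb R^{k-1}$ is convex and each $\Delta(\cdot,P)$ is quasiconvex. Then*
$$E\ \ge\ \frac{E_o}{k^2-3k+3}.$$
*In both cases the constant is optimal, already when $\Delta$ is the regret of a linear loss.*

The model $\mathcal M$ need not be convex or finite-dimensional. The price is controlled by the dimension $d$ of the decision alone, through $\kappa_{d+1}=d^2-d+1$.

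No reverse inequality holds. For $\mathcal N=\{0\}$ and $0<\alpha<1/2$, majority vote distinguishes $\delta_0$ from $\delta_1$ without error against an adaptive adversary, whereas $E_o$ is finite.

Convexity turns the asymptotic statement into a finite-sample one.

**Proposition 3.2 (Finite-Sample Guarantee).** *Let $\mathcal X=\{1,\dots,k\}$, and suppose that each set $\mathcal M_j=\{P\in\mathcal M:\Delta(j,P)\ge\varepsilon\}$ is convex. Then for all $T\ge1$,*
$$p_T\le(k-1)\exp(-TE_o/\kappa_k).$$
*If $k=2$, then also $p_{2T}\le4p_T^o$.*

### 3.2 Special Cases

**Scalar decisions.** Since $\kappa_2=1$, we have $E\ge E_o$ in every newsvendor problem. The same holds for estimating any continuous real functional $\vartheta$, with $\Delta(x,P)=|x-\vartheta(P)|$.

**Confidence sets.** For any model and any metric on it, Theorem 2.1 gives
$$\sup_\mu\ \mathrm{diam}\big(\mathcal U^r(\mu)\cap\mathcal M\big)\le\sup_\mu\ \mathrm{diam}\big(\mathcal U_o^r(\mu)\cap\mathcal M\big).$$
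Chan et al. (2024) study the right-hand side for location families. Every upper bound on it applies to the adaptive set as well.

**Binary tests.** By Proposition 3.2, the upper comparison of Vallinayagam et al. (2026) for total variation needs no rescaling of $\alpha$. It also extends to convex composite hypotheses and to noise.

## 4 The Price of Adaptivity for Predictions

The predictors $\hat c_{\rm HR}(x,\hat P_T)$ and $\hat c_{\rm HRo}(x,\hat P_T)$ of Bennouna et al. are the worst-case expected losses over $\mathcal U^r(\hat P_T)$ and $\mathcal U_o^r(\hat P_T)$. For $\alpha=r=0$ both equal the adversarial training loss $\hat c_{\rm R}(x,\hat P_T)$. We call the excess over $\hat c_{\rm R}$ the *robustness premium*.

Enlarging the radius can no longer compensate for adaptivity. Take $\Sigma=\{0,1\}$, $\mathcal N=\{0\}$, $\ell(x,\xi)=\xi$, $\hat P_T=\delta_0$ and $0<\alpha<1$. Then $\hat c_{\rm HRo}\le\alpha+r$, while $\hat c_{\rm HR}-\alpha$ is of order $\sqrt r$ as $r\downarrow0$. The premiums are nevertheless comparable, as we prove in Appendix C.

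**Theorem 4.1 (Sharp Premium Bound).** *If $P\in\mathcal U^r(\mu)$ and $\mathrm{LP}_{\mathcal N}(\mu,\nu)=0$, then*
$$\tfrac1e\,\nu+\big(1-\tfrac1e\big)P\in\mathcal U_o^r(\mu).$$
*Consequently, for every loss, decision, data set and choice of $(\mathcal N,\alpha,r)$,*
$$\hat c_{\rm HR}-\hat c_{\rm R}\ \le\ \frac e{e-1}\,\big(\hat c_{\rm HRo}-\hat c_{\rm R}\big).$$
*The constant $e/(e-1)$ is optimal.*

A user of the oblivious predictor thus inherits every out-of-sample guarantee of the adaptive one by raising the premium by $58.2\%$.

## 5 Conclusion

The cost of adaptivity depends on the task. A cost certificate must hold at the observed data, and adaptivity raises its premium by at most the factor $e/(e-1)$. The difficulty of a decision depends only on which distributions can be confused, and the price in the exponent is $d^2-d+1$.

Our extremal examples have $\alpha\downarrow0$, and those for decisions use a finite model. We have not determined the best constants for a fixed $\alpha$, or for decisions under the unrestricted model. Outside the setting of Proposition 3.2, our guarantee for decisions is asymptotic in $T$.

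## References

- A. Bennouna, B. Van Parys and R. Lucas (2022). Holistic robust data-driven decisions. arXiv:2207.09560.
- G. Blanc, J. Lange, A. Malik and L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. *COLT*.
- G. Blanc and G. Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*. arXiv:2410.13548.
- G. Calafiore and M. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102.
- C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
- G. Chan, B. Van Parys and A. Bennouna (2024). From distributional robustness to robust statistics: a confidence sets perspective. arXiv:2410.14008.
- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
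- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- A. Goldenshluger, A. Juditsky and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.
- P. Huber (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- T. Lechner, A. Bie and G. Kamath (2025). On the learnability of distribution classes with adaptive adversaries. *ICML*. arXiv:2509.05137.
- M. Managoli, K. R. Sahasranand and V. Prabhakaran (2025). Robust hypothesis testing with abstention. arXiv:2501.12938.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- B. Tondi, N. Merhav and M. Barni (2019). Detection games under fully active adversaries. *Entropy* 21.
- S. Vallinayagam, A. Pensia and V. Jog (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

## A Omitted proofs of Section 2

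In Sections A.1–A.3, $\Sigma$ is finite and $\alpha>0$. We take optimal test statistics against the oblivious adversary and show that rescaled versions work against the adaptive one. Obtaining such statistics from a saddle point is classical (Huber, 1965; Goldenshluger et al., 2015).

### A.1 Optimal oblivious statistics

Let $\mathcal B_i=\{Q:\mathrm{LP}_{\mathcal N}(Q,P_i)\le\alpha\}$, a compact convex set, and put
$$F_i(R)=\min_{Q\in\mathcal B_i}\mathrm{KL}(R\|Q),\qquad\rho=\min_R\max_iF_i(R).$$
We must show that $\rho\le\kappa_kr$, and may assume $\rho>0$.

**Lemma A.1.** *After discarding some indices, there exist weights $w_i>0$ summing to one, distributions $R$ and $Q_i\in\mathcal B_i$, and functions $h_i:\Sigma\to\mathbb R$ such that:*

1. *$\max_{Q\in\mathcal B_i}Qe^{h_i}=Q_ie^{h_i}=1$;*
2. *$R=e^{h_i}Q_i$ as measures, and $Rh_i=\rho$;*
3. *$\sum_iw_ih_i\ge\rho$ on $\Sigma$, with equality on the support of $R$.*

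*Proof.* Each $F_i$ is convex and lower semicontinuous. It is finite because $\mathcal B_i$ contains a distribution of full support. By the minimax theorem of Sion (1958), $\sum_iw_iF_i(R)$ has a saddle point $(R,w)$. Discard the indices with $w_i=0$. The others satisfy $F_i(R)=\rho$, attained at some $Q_i$.

Let $H_i=\{h:\max_{Q\in\mathcal B_i}Qe^h\le1\}$. The formula $\mathrm{KL}(R'\|Q)=\sup_h\,(R'h-\log Qe^h)$ and the minimax theorem give $F_i(R')=\sup_{h\in H_i}R'h$ for all $R'$. One more application gives
$$\rho=\sup_{h_i\in H_i}\ \min_{\xi\in\Sigma}\ \sum_iw_ih_i(\xi).$$
The adversary can place mass $\alpha$ at any point, so every $h\in H_i$ is at most $\log(1/\alpha)$. The feasible tuples with nonnegative objective therefore form a compact set, and the supremum is attained. At a maximizer,
$$\rho\le\sum_iw_iRh_i,\qquad Rh_i\le\mathrm{KL}(R\|Q_i)+\log Q_ie^{h_i}\le\rho .$$
All these inequalities must be equalities. This gives $Q_ie^{h_i}=1$, $Rh_i=\rho$ and the third claim. Equality in the variational formula gives $R=e^{h_i}Q_i$. ∎

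Since $\min F_i=0<\rho$, at least two indices remain. As $\kappa_k$ increases for $k\ge2$, we may let $k$ denote their number. Define
$$\bar h_i(\xi')=\max\{h_i(\xi):\xi\in\Sigma,\ \xi-\xi'\in\mathcal N\},\qquad b_i=\max h_i,$$
$$\beta_i=\min\{t:P_i(\bar h_i\le t)\ge\alpha\},\qquad f_i=\max(\bar h_i,\beta_i).$$
For nondecreasing $\varphi$ we have
$$\varphi(h_i(\xi))\le\varphi(f_i(\xi'))+\big(\varphi(b_i)-\varphi(\beta_i)\big)\mathbf 1\{\xi-\xi'\notin\mathcal N\}.$$
Integrating against an optimal coupling gives
$$\mu\varphi(h_i)\le S\varphi(f_i)+\alpha\big(\varphi(b_i)-\varphi(\beta_i)\big)\quad\text{whenever }\mathrm{LP}_{\mathcal N}(\mu,S)\le\alpha.\tag{1}$$

The next lemma adapts the worst-case distribution of Bennouna et al. (2022, Theorem 2.4).

**Lemma A.2.** *The law of $h_i$ under $Q_i$ is $\mathrm{Law}_{P_i}(f_i)+\alpha(\delta_{b_i}-\delta_{\beta_i})$. Moreover,*
$$\min h_i\le\beta_i\le0\le b_i,\qquad R(h_i=b_i)\ge Q_i(h_i=b_i)\ge\alpha.\tag{2}$$

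*Proof.* Take the mass $\alpha$ of $P_i$ on which $\bar h_i$ is smallest and move it to a maximizer of $h_i$. Move all other mass to the maximizers defining $\bar h_i$. The result lies in $\mathcal B_i$ and gives $h_i$ the stated law.

By (1), this law stochastically dominates the law of $h_i$ under $Q_i$. Since $Q_i$ maximizes the expectation of the strictly increasing function $e^{h_i}$ of $h_i$, the two laws coincide.

This law is supported in $[\beta_i,b_i]$, has mass at least $\alpha$ at $b_i$, and integrates $e^t$ to one. Also, $\beta_i$ is a value of $h_i$, and $R=e^{h_i}Q_i$. These facts give (2). ∎

Now suppose that $\mathrm{LP}_{\mathcal N}(\mu,S_i)\le\alpha$ and $\mathrm{KL}(S_i\|P_i)\le r$ for all $i$. For $C\ge1$ let
$$\chi_C(t)=C(e^{t/C}-1)-t,\qquad\psi_C(t)=e^t-1-C(e^{t/C}-1).$$
By (1), the variational formula applied to $f_i/C$, and $\log y\le y-1$,
$$
\begin{aligned}
\mu h_i&\le Cr+C\big(P_ie^{f_i/C}-1\big)+\alpha(b_i-\beta_i)\\
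&=Cr+\alpha\big(\chi_C(\beta_i)-\chi_C(b_i)\big)-Q_i\psi_C(h_i).
\end{aligned}
$$
The equality uses Lemma A.2 and $Q_ie^{h_i}=1$. Averaging with the weights $w_i$, we obtain for any $C_i\ge1$
$$\rho\le r\sum_iw_iC_i+Z,\qquad Z:=\sum_iw_i\Big[\alpha\big(\chi_{C_i}(\beta_i)-\chi_{C_i}(b_i)\big)-Q_i\psi_{C_i}(h_i)\Big].\tag{3}$$
It remains to choose the $C_i$ so that $\sum_iw_iC_i=\kappa_k$ and $Z\le0$.

### A.2 The case $k\ge3$

Write $\kappa=\kappa_k$ and $L=\kappa/k\ge1$. Take $C_i=L/w_i>1$, so that $\sum_iw_iC_i=\kappa$. Set
$$g_i=w_ih_i,\qquad B_i=w_ib_i,\qquad D=\sum_iB_i-\rho\ge0,$$
$$v_i=\frac{w_i}{L-w_i},\qquad V=\sum_iv_i,\qquad\zeta=\frac1V\sum_iv_i^2 .$$

**Step 1: quadratic bounds.** We have $\chi_C(t)\le t^2/(2C)$ for $t\le0$, and the reverse inequality for $t\ge0$. Let $c=1-1/C$. For $t\ge0$,
$$\psi_C(t)=\sum_{n\ge2}(1-C^{1-n})\frac{t^n}{n!}\ge\frac{ct^2}2,\qquad e^t\psi_C(-t)=(C-1)\sum_{n\ge2}(1-c^{n-1})\frac{t^n}{n!}\ge\frac{ct^2}2 .$$
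Since $R=e^{h_i}Q_i$, these bounds give
$$2LZ\le\alpha\sum_i\big(w_i^2\beta_i^2-B_i^2\big)-J,\qquad J:=\sum_i\frac{Q_i(g_i^+)^2+R(g_i^-)^2}{v_i}.\tag{4}$$

**Step 2: the first term.** From $\sum_jg_j\ge\rho$ we get $g_i\ge B_i-D$ everywhere. By (2), $|w_i\beta_i|\le D-B_i$. Hence
$$\sum_i\big(w_i^2\beta_i^2-B_i^2\big)\le kD^2-2D\sum_iB_i\le(k-2)D^2.\tag{5}$$

**Step 3: the second term.** Fix a point in the support of $R$ and let $I=\{i:g_i>\rho\}$ at that point. If $I$ is nonempty, then
$$\sum_{j\notin I}g_j^-=\sum_jg_j^+-\rho\ge\sum_{i\in I}(g_i-\rho)>0.$$
By Cauchy–Schwarz,
$$\sum_j\frac{(g_j^-)^2}{v_j}\ge\frac{\big(\sum_{i\in I}(g_i-\rho)\big)^2}{\sum_{j\notin I}v_j}\ge\sum_i\frac{((g_i-\rho)^+)^2}{V-v_i}.$$
The inequality between the outer terms is trivial if $I$ is empty. Integrating against $R$ and using (2), we find
$$J\ge\alpha\sum_i\left[\frac{B_i^2}{v_i}+\frac{((B_i-\rho)^+)^2}{V-v_i}\right].$$
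On the other hand,
$$D\le\sum_i\Big[\Big(1-\frac{v_i}V\Big)B_i+\frac{v_i}V(B_i-\rho)^+\Big]$$
and
$$\sum_i\Big[\Big(1-\frac{v_i}V\Big)^2v_i+\frac{v_i^2}{V^2}(V-v_i)\Big]=V-\zeta .$$
A second application of Cauchy–Schwarz yields
$$J\ge\frac{\alpha D^2}{V-\zeta}.\tag{6}$$

**Step 4: the weights.** Since $\sum_iv_i/(1+v_i)=1/L$,
$$V^2\le\sum_i\frac{v_i}{1+v_i}\ \sum_iv_i(1+v_i)=\frac{V(1+\zeta)}L .$$
Convexity of $w\mapsto w/(L-w)$ gives $V\ge k/(\kappa-1)$, so $\zeta\ge V/k\ge1/(\kappa-1)$. Using $L\ge1$ and $\kappa-1=(k-1)(k-2)$, we obtain
$$V-\zeta\le\frac{1-(L-1)\zeta}L\le\frac{\kappa-L}{L(\kappa-1)}=\frac1{k-2}.$$
By (6), $J\ge\alpha(k-2)D^2$. With (4) and (5), this proves $Z\le0$. ∎

### A.3 The case $k=2$

Take $C_1=C_2=1$. Then $\psi_1=0$, and we write $\chi(t)=e^t-1-t$. Assume without loss of generality that $q=w_1/w_2\ge1$.

Since $qh_1+h_2\ge0$, (2) gives $-b_2/q\le\beta_1\le0$ and $-qb_1\le\beta_2\le0$. As $\chi$ decreases on $(-\infty,0]$,
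$$\frac Z{\alpha w_2}\le q\chi(-b_2/q)-\chi(b_2)+\chi(-qb_1)-q\chi(b_1)=-q\int_{-b_1}^{b_2/q}G(s)\,ds,$$
where $G(s)=e^{qs}+e^{-s}-2$. If $q=1$, then $G\ge0$ and we are done. Let $q>1$.

We first show that $b_2/q\ge\log q$. By Lemma A.1, on the support of $R$ we can write $h_1=\rho+Y$ and $h_2=\rho-qY$, where $RY=0$. Since $Re^{-h_i}=1$,
$$R\chi(-Y)=R\chi(qY)=e^\rho-1>0 .$$
So $Y$ takes a value $y\ne0$ with $\chi(qy)\le\chi(-y)$. This is impossible for $y>0$, and thus $y=-u$ with $u>0$. Convexity of $\chi$ and the bound $e^u\chi(-u)=\sum_{n\ge2}(n-1)u^n/n!\ge\chi(u)$ give
$$\chi(u)\ge\chi(-qu)\ge q\chi(-u)\ge qe^{-u}\chi(u).$$
Hence $u\ge\log q$, and $b_2\ge\rho+qu\ge q\log q$.

Next, $G\ge0$ on $[0,\infty)$. The function $q\mapsto q^{-q}$ is convex on $[1,\infty)$ and lies above its tangent at one, so $G(-\log q)=q^{-q}+q-2\ge0$. Since $G$ is convex and $G(0)=0$, also $G\ge0$ on $(-\infty,-\log q]$. With $s_0=\min(b_1,\log q)$, it follows that
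$$\int_{-b_1}^{b_2/q}G\ \ge\ \int_{-s_0}^{s_0}G=\int_0^{s_0}(2\cosh qs+2\cosh s-4)\,ds\ge0 .$$
Thus $Z\le0$. ∎

### A.4 General scenario sets

Let $\Sigma$ be compact and $\alpha\in[0,1]$. Choose measurable maps $\pi_n$ from $\Sigma$ to finite sets $\Sigma_n\subset\Sigma$ that move no point by more than $1/n$. Let $\mathcal N_n$ be the closed $2/n$-neighborhood of $\mathcal N$, and let $\alpha_n=\max(\alpha,1/n)$. Write $\mathcal U_n^r$ for the HR sets on $\Sigma_n$ with parameters $(\mathcal N_n,\alpha_n,r)$. Pushing a coupling forward shows that
$$\mathrm{LP}_{\mathcal N}(\mu,S)\le\alpha\ \Longrightarrow\ \mathrm{LP}_{\mathcal N_n}(\pi_n\mu,\pi_nS)\le\alpha_n.\tag{7}$$

**Lemma A.3.** *Suppose that, along a subsequence, $P_i^n\to P_i$ weakly for each $i$, and that $\pi_nP_1^n,\dots,\pi_nP_k^n$ share a set $\mathcal U_n^r$. Then $P_1,\dots,P_k$ share an HRo set with parameters $(\mathcal N,\alpha,\kappa_kr)$.*

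*Proof.* The finite case provides $R^n$ and $Q_i^n$ with $\mathrm{KL}(R^n\|Q_i^n)\le\kappa_kr$. It also provides couplings $\gamma_i^n$ of $Q_i^n$ and $\pi_nP_i^n$ with $\gamma_i^n(\xi-\xi'\notin\mathcal N_n)\le\alpha_n$. Pass to weak limits $R,Q_i,\gamma_i$ along a further subsequence.

Then $\gamma_i$ couples $Q_i$ and $P_i$, and $\mathrm{KL}(R\|Q_i)\le\kappa_kr$ by joint lower semicontinuity. Each open set $\{\xi-\xi'\notin\mathcal N_m\}$ has $\gamma_i$-measure at most $\alpha$ by the portmanteau theorem. These sets increase to $\{\xi-\xi'\notin\mathcal N\}$, so $\mathrm{LP}_{\mathcal N}(Q_i,P_i)\le\alpha$. ∎

If $P_i\in\mathcal U^r(\mu)$, then $\pi_nP_i\in\mathcal U_n^r(\pi_n\mu)$ by (7) and the data processing inequality. Lemma A.3 with $P_i^n=P_i$ proves the first claim of Theorem 2.1.

### A.5 Sharpness

Let $m=k-1$, $\kappa=\kappa_k$, $\mathcal N=\{0\}$ and $\Sigma=\{o,a_1,\dots,a_k,z_1,\dots,z_k\}$. Take a rational $\alpha\in(0,1/k)$ and a small $t>0$. Define the following distributions and functions, where $j\ne i$.

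| | $a_i$ | $a_j$ | $z_i$ | $z_j$ | $o$ |
|---|---|---|---|---|---|
| $P_i$ | $\alpha(1+mt)$ | $0$ | $0$ | $\alpha(1+t/m)$ | $1-k\alpha(1+t)$ |
| $S_i$ | $\alpha$ | $0$ | $0$ | $\alpha$ | $1-k\alpha$ |
| $\mu$ | $0$ | $0$ | $\alpha$ | $\alpha$ | $1-k\alpha$ |
| $g_i$ | $-m$ | $1$ | $1$ | $-1/m$ | $0$ |

Replacing $a_i$ by $z_i$ turns $S_i$ into $\mu$. The $P_i$ therefore share an HR set of radius $r_t=\mathrm{KL}(S_i\|P_i)$. Using $m^3+1=k\kappa$,
$$r_t=\frac{\alpha k}{2m}\Big(\kappa+\frac{mk\alpha}{1-k\alpha}\Big)t^2+O(t^3).$$

Let $s=\kappa t$. Every $Q$ with $\mathrm{LP}_{\mathcal N}(Q,P_i)\le\alpha$ satisfies
$$
\begin{aligned}
Qe^{sg_i}&\le P_ie^{sg_i}+\alpha(e^s-e^{-ms})\\
&=1+\alpha\big[(e^s-1)+mt(e^{-ms}-1)+(m+t)(e^{-s/m}-1)\big]=:e^{-\rho_t}.
\end{aligned}\tag{8}
$$
Expanding gives $\rho_t=\frac{\alpha k}{2m}\kappa^2t^2+O(t^3)$.

Since $\sum_ig_i=0$, every center $R$ has $Rg_i\ge0$ for some $i$. For this $i$ and every such $Q$,
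$$\mathrm{KL}(R\|Q)\ge sRg_i-\log Qe^{sg_i}\ge\rho_t.$$
A shared HRo set thus has radius at least $\rho_t$. Finally, $\rho_t/r_t\to\kappa$ as first $t\downarrow0$ and then $\alpha\downarrow0$. ∎

## B Omitted proofs of Section 3

For a tuple in $\mathcal M^k$, let $\Phi(P_1,\dots,P_k)=\min_x\max_i\Delta(x,P_i)$. This function is continuous. Call the tuple *conflicting* if $\Phi\ge\varepsilon$. Let $\rho^\star\in[0,\infty]$ be the infimum of the radii of HRo sets shared by a conflicting tuple.

**Lemma B.1.** $E_o\le\rho^\star$.

*Proof.* Suppose a conflicting tuple lies in $\mathcal U_o^\rho(R)$, with corrupted distributions $Q_i$. On data drawn from $R^{\otimes T}$, any rule fails for some $P_i$ with probability at least $1/k$. Fix $\eta>0$. By the law of large numbers, with $R^{\otimes T}$-probability tending to one, $\sum_{t\le T}\log\frac{dR}{dQ_i}(\xi_t)\le T(\rho+\eta)$ for all $i$. A change of measure gives $p_T^o\ge(1/k-o(1))e^{-T(\rho+\eta)}$. ∎

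### B.1 Proof of Theorem 3.1

We may assume $\rho^\star>0$. Fix $r>0$ with $\kappa_kr<\rho^\star$. By Lemma B.1 it suffices to show that $E\ge r$.

Let $\varepsilon_n$ be the supremum of $\Phi$ over the tuples in $\mathcal M^k$ whose images under $\pi_n$ share a set $\mathcal U_n^r$. If $\varepsilon_n\ge\varepsilon$ for all $n$, then compactness of $\mathcal M$ and Lemma A.3 produce a conflicting tuple sharing an HRo set of radius $\kappa_kr$. This contradicts the choice of $r$. So fix $n$ with $\varepsilon_n<\varepsilon$.

Given the data, consider the compact sets
$$\{x\in\mathcal X:\Delta(x,P)\le\varepsilon_n\},\qquad P\in\mathcal M,\quad\pi_nP\in\mathcal U_n^r(\pi_n\hat P_T).$$
Any $k$ of them intersect, and hence all of them do. This is immediate if $|\mathcal X|=k$. In the convex case it is Helly's theorem, used here as in scenario optimization (Calafiore and Campi, 2005). Let $\hat x$ be a common point, chosen arbitrarily if the family is empty. The rule is measurable because $\pi_n\hat P_T$ takes finitely many values.

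Let $\hat S_T$ be the empirical distribution of the clean sample. By (7), the rule succeeds whenever $\mathrm{KL}(\pi_n\hat S_T\|\pi_nP)\le r$. The complementary event has probability at most $(T+1)^{|\Sigma_n|}e^{-rT}$ (Cover and Thomas, 2006, Theorem 11.2.1). Thus $E\ge r$.

For sharpness, take $\mathcal M=\{P_1,\dots,P_k\}$ from Section A.5. Let $\mathcal X$ be the probability simplex on $k$ assets, or its set of vertices. Put $\ell(x,a_i)=x_i$, with zero loss in all other scenarios. Then $\Delta(x,P_i)=\alpha(1+mt)x_i$. For $\varepsilon=\alpha(1+mt)/k$, every decision fails for some $P_i$.

Against an oblivious adversary, choose a vertex $j$ with $\hat P_Tg_j\ge0$. Under $P_i$ this fails only if $j=i$. By (8) and Markov's inequality, this has probability at most $e^{-T\rho_t}$. So $E_o\ge\rho_t$.

For the adaptive adversary, let $\alpha T$ be an integer. Under $P_i$, we have $\hat S_T=S_i$ with probability at least $(T+1)^{-|\Sigma|}e^{-Tr_t}$ (Cover and Thomas, 2006, Theorem 11.1.4). On this event the adversary replaces each $a_i$ by $z_i$. The observed sequence is then uniform among those with empirical distribution $\mu$, whatever $i$ is. Any rule therefore fails for some $i$ with conditional probability at least $1/k$, and so $E\le r_t$. Since $\rho_t/r_t$ approaches $\kappa_k$, the constant is optimal. ∎

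### B.2 Proof of Proposition 3.2

We may assume that all $\mathcal M_j$ are nonempty and $\rho^\star>0$. Fix $r>0$ with $\kappa_kr<\rho^\star$, and let
$$\mathcal K_j=\{\mu:\mathcal U^r(\mu)\cap\mathcal M_j\ne\emptyset\}\supseteq\mathcal M_j .$$
These sets are convex and weakly compact, since $\mathrm{LP}_{\mathcal N}$ and $\mathrm{KL}$ are jointly convex and lower semicontinuous. By Theorem 2.1 they have no common point.

Strictly separate $\prod_j\mathcal K_j$ from the diagonal in the space of $k$-tuples of signed measures, with the weak\* topology. This gives continuous functions $g_j$ with $\sum_jg_j=0$ and $\sum_j\max_{\mu\in\mathcal K_j}\mu g_j<0$. After adding constants that sum to zero, each maximum is negative. Choose the first decision $j$ with $\hat P_Tg_j\ge0$.

If $P\in\mathcal M_j$ and $j$ is chosen, then $\hat S_T$ lies in the closed convex set
$$\mathcal C=\{S:\exists\mu,\ \mathrm{LP}_{\mathcal N}(\mu,S)\le\alpha,\ \mu g_j\ge0\}.$$
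Every $S\in\mathcal C$ has $\mathrm{KL}(S\|P)>r$, since otherwise the associated $\mu$ would lie in $\mathcal K_j$. For a closed convex set, Csiszár (1984, Theorem 1) gives
$$\mathrm{Prob}(\hat S_T\in\mathcal C)\le\exp\Big(-T\inf_{S\in\mathcal C}\mathrm{KL}(S\|P)\Big)\le e^{-rT}.$$
Each $P$ belongs to at most $k-1$ of the sets $\mathcal M_j$. Letting $r\uparrow\rho^\star/\kappa_k$ yields $p_T\le(k-1)e^{-T\rho^\star/\kappa_k}$, and Lemma B.1 gives the first claim.

For $k=2$, let a conflicting pair lie in $\mathcal U_o^\rho(R)$, with corrupted distributions $Q_1,Q_2$. Jensen's inequality gives $\int\sqrt{dQ_1dQ_2}\ge e^{-\rho}$. The two failure probabilities of any rule sum to at least
$$\int\min\big(dQ_1^{\otimes T},dQ_2^{\otimes T}\big)\ge\tfrac12\Big(\int\sqrt{dQ_1dQ_2}\Big)^{2T}.$$
Hence $p_T^o\ge\frac14e^{-2T\rho^\star}\ge\frac14p_{2T}$. ∎

## C Omitted proofs of Section 4

Put $\lambda=1/e$ and $\theta=1-\lambda$. Let $S$ witness $P\in\mathcal U^r(\mu)$, and let $\gamma$ be an optimal coupling of $\mu$ and $S$, with coordinates $(\xi,\xi')$. Let $u=u(\xi')$ be the density, with respect to $S$, of the absolutely continuous part of $P$. Then $\int u\,d\gamma\le1$ and $-\int\log u\,d\gamma\le r$.

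Set $A=\{\xi-\xi'\notin\mathcal N,\ u>1\}$ and define
$$\sigma=\theta u\,\mathbf 1_{A^c}+\theta\,\mathbf 1_A,\qquad\tau=\big(\min(\theta u,1)-\theta\big)\mathbf 1_A,\qquad f=\lambda+\sigma .$$
Since $\sigma+\tau\le\theta u$, the measure $\theta P$ dominates the second marginal of $(\sigma+\tau)\gamma$. We may therefore corrupt $\lambda\nu+\theta P$ as follows.

1. Move $\lambda\nu$ to $\lambda\mu$ using noise only.
2. Move the mass $\sigma\gamma$ from $\xi'$ to $\xi$. The mass moved so far forms the first marginal $\omega$ of $f\gamma$. Call its total $W$.
3. Remove the second marginal of $\tau\gamma$, of total mass $t$, and redistribute it in proportion to $\omega$.

All other mass stays in place. On $\{\xi-\xi'\notin\mathcal N\}$ we have $\sigma+\tau\le1$, and $\tau$ vanishes elsewhere. The resulting distribution $Q$ thus satisfies $\mathrm{LP}_{\mathcal N}(Q,\lambda\nu+\theta P)\le\alpha$.

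Moreover, $Q\ge(1+t/W)\omega$. Since $W+t\le1$, we have $\log(1+t/W)\ge t/(W+t)\ge t$. As $d\omega/d\mu=\mathbb E_\gamma[f\mid\xi]$, Jensen's inequality gives
$$\mathrm{KL}(\mu\|Q)\le\int(-\log f-\tau)\,d\gamma .$$

We claim that, pointwise,
$$-\log f-\tau\le-\log u+\lambda(u-1).\tag{9}$$
Off $A$ we have $f=1+\theta(u-1)$, so $f-1$ and $u-1$ have the same sign. Therefore
$$\log\frac uf\le\frac uf-1=\frac{\lambda(u-1)}f\le\lambda(u-1).$$
On $A$ we have $f=1$, and (9) reads $\log u\le\min(u-1,\,u/e)$. This holds because both lines are tangent to the logarithm. Integrating (9) gives $\mathrm{KL}(\mu\|Q)\le r$, which proves the inclusion.

For the predictors, take $\mu=\hat P_T$ and let $\nu$ attain $\hat c_{\rm R}$. The inclusion gives $\hat c_{\rm HRo}\ge\lambda\hat c_{\rm R}+\theta\hat c_{\rm HR}$, which is the stated bound.

For sharpness, use the two-point example of Section 4, where $\hat c_{\rm R}=0$, and take
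$$r=\mathrm{KL}\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(e\alpha)\big)=(e-2)\alpha+O(\alpha^2).$$
Then $\hat c_{\rm HR}\ge e\alpha$, while $\hat c_{\rm HRo}\le\alpha+r=(e-1)\alpha+O(\alpha^2)$. Letting $\alpha\downarrow0$ completes the proof. ∎
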